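# Taking Turns Limits the Benefit of Threshold Diversity in Bayesian Cliques

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much faster can diversity make a group whose members respond one at a time? We study $N$ rational agents who accumulate independent drift-diffusion evidence, know each other's fixed decision thresholds, and see each other's choices. We replace the simultaneous decision waves of Karamched et al. by rapid public turns, taken in a prearranged order. For large $N$, the shortest time in which a group with $k$ distinct thresholds can reach a fixed accuracy is of order $1/[k^2(2+\ln(N/k^3))]$ when $k\le N^{1/3}$, and of order $N^{-2/3}$ for all larger $k$. When $k=N^{o(1)}$ we find the exact constant: the best such group is asymptotically $k^2$ times faster than the best homogeneous one. Thus, when agents take turns, dividing them into a hasty and a cautious class gains a factor of four and no more, while a finely graded population gains a power of $N$.

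---

Fish in a shoal and pedestrians at a crossing use the movements of their neighbors as evidence [1,2]. Such evidence often arrives one individual at a time, and each individual has already seen how the previous ones reacted. How much of a group's private information can be pooled in this way, and how quickly?

Karamched et al. [3] studied rational evidence accumulators who respond to a first decision in simultaneous waves. Identical agents need a time of order $1/\ln N$. A group with a hasty and a cautious class does far better, because the first wave acts as a poll of the hasty class. Suppose a fixed fraction $\gamma$ has threshold $\theta_{\min}$ and the rest have threshold $\theta_{\max}$. Their balance condition is $\gamma\approx4\pi\theta_{\max}\ln N/(N\theta_{\min}^2)$, and their estimate of the decision time is $\theta_{\min}^2/(4\ln\gamma N)$. Together these give a time of about $\pi\theta_{\max}/(\gamma N)$. An observer with access to all private evidence also needs a time of order $1/N$, so two thresholds appear to be enough.

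We show that this conclusion depends on the responses being simultaneous. If the agents in a wave respond one after another, two thresholds leave the decision time at order $1/\ln N$. No choice of thresholds and prearranged order brings it below order $N^{-2/3}$. We also construct populations, with evenly spaced thresholds, that match our lower bounds up to a constant factor for every number of thresholds.

*Model Description.* As in [3], a clique of $N$ agents chooses between two equally likely hypotheses, $H^+$ and $H^-$. We write $H=\pm1$ for the true one. The log likelihood ratio (LLR) of the private evidence of agent $i$ follows the drift-diffusion model [4],

$$x_i(t)=Ht+\sqrt2\,W_i(t),$$

where the $W_i$ are independent standard Wiener processes. Agent $i$ has a fixed threshold $\theta_i>0$. Everyone knows all the thresholds, so the agents are *omniscient* in the sense of [3].

For intuition, picture a committee whose members each study a proposal while the chair goes repeatedly around the table. A member who is called on may cast a final vote or pass. Everyone hears the answer before the next member is called.

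*a. Turns.* Turn $n$ takes place at time $n\delta$. The turns are divided into consecutive *waves* of length $N$, and each agent has one turn in each wave. The order is fixed in advance and may differ between waves.

At its turn, an undecided agent $i$ computes its *belief* $y$. This is the exact LLR given its private evidence and all earlier responses. It chooses $H^+$ if $y\ge\theta_i$, chooses $H^-$ if $y\le-\theta_i$, and otherwise passes. Choices and passes are public. Choices are final, and the later turns of a decided agent are idle.

Our lower bounds hold for every $\delta>0$. Our constructions work for every $\delta\le N^{-2}$, so social exchange can be arbitrarily fast, as it is in [3].

*b. Speed and accuracy.* A *design* consists of the thresholds and the order of turns. Its *accuracy* $A(t)$ is the expected fraction of agents who have chosen correctly by time $t$. For $0<\varepsilon<1/2$, let

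$$T_\varepsilon(N,k)=\inf\{t:\ A(t)\ge1-\varepsilon\text{ for some design with at most }k\text{ distinct thresholds}\}.$$

The thresholds may depend on $N$.

*Homogeneous and Dichotomous Populations.* Our first result gives the exact asymptotic tradeoff for one threshold, for two, and for any slowly growing number. All proofs are in the Supplementary Material.

**Theorem 1.** *Fix $\varepsilon\in(0,1/2)$ and put $h_\varepsilon=\ln[(1-\varepsilon)/\varepsilon]$. If $N\to\infty$ with $\delta\le N^{-2}$ and $\ln k=o(\ln N)$, then*

$$T_\varepsilon(N,k)=(1+o(1))\,\frac{h_\varepsilon^2}{16\,k^2\ln N}.\tag{1}$$

The formula has a simple interpretation. Call the LLR of an outside observer the *public belief*. At time $t$, the most extreme private evidence in the clique has size about $a=2\sqrt{t\ln N}$. A class of agents therefore reveals something only while the public belief is within $a$ of its threshold.

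In a simultaneous wave, the whole class answers the same question, and the sum of the answers can move the public belief a long way. With turns, the answers become predictable as soon as the public belief leaves the window of width $2a$. Hence $k$ classes can carry it no farther than $2ka$. Thresholds near $a,3a,\dots,(2k-1)a$ carry it that far, and setting $2ka=h_\varepsilon$ gives Eq. (1).

This optimum needs no special ordering of the agents. It is also attained when each threshold is drawn uniformly at random from the $k$ levels and the same order is used in every wave.

Taking turns is not always harmful. With a common fixed threshold $\theta$, our construction gives a limiting error of at most $1/(1+e^{2\theta})$. Simultaneous waves give $1/[2(1+e^\theta)]$ [3,5], which is larger when $e^\theta>1+\sqrt2$.

*General Threshold Distributions.* The quadratic gain eventually stops. Define

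$$G=G(N,k)=\kappa^2\Big(2+\ln\frac N{\kappa^3}\Big),\qquad\kappa=\min\{k,N^{1/3}\}.$$

This quantity is nondecreasing in $k$. It rises from $2+\ln N$ to $2N^{2/3}$.

**Theorem 2.** *(a) There is an absolute constant $C$ such that, for all $N$, $\delta$ and $t$, every agent in a design with at most $k$ distinct thresholds satisfies*

$$\mathbb P(\text{correct choice by time }t)-\mathbb P(\text{wrong choice by time }t)\le C\sqrt{tG}.\tag{2}$$

*(b) For each $\varepsilon\in(0,1/2)$ there are positive constants $c_\varepsilon,C_\varepsilon,N_\varepsilon$ such that, for all $N\ge N_\varepsilon$, $k\ge1$ and $\delta\le N^{-2}$,*

$$c_\varepsilon/G\le T_\varepsilon(N,k)\le C_\varepsilon/G.$$

At fixed accuracy, the best clique is thus about as fast as one observer who pools the evidence of $G$ agents. By Markov's inequality, Eq. (2) also bounds the mean decision time. If all agents eventually decide and the expected fraction of errors is at most $\varepsilon$, that time is at least a constant times $(1-2\varepsilon)^3/G$.

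The cube root can be understood by counting turns. The public belief needs about $k^2$ informative responses to diffuse across $k$ levels. An order fixed in advance calls on an agent of the relevant level only about once in $k$ turns, so the crossing takes about $k^3$ turns. It cannot be spread over many waves. Within one wave, the agents whose thresholds lie below the public belief all decide, and the belief then has almost no way back. Since the public posterior is a martingale, it can hardly advance either.

*Conclusion.* When agents take turns, the number of distinct thresholds sets the best attainable speed, up to a ceiling of order $N^{2/3}$. Earlier analyses of Bayesian accumulator cliques use simultaneous waves [3,5,6]. Related work treats the extreme decisions of noninteracting agents [7] and one-sided escape decisions [8]. Classical sequential models force each agent to act once, on a signal of fixed strength [9–11]. Bounds for repeated, reversible actions concern learning rates at long times [12,13].

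Several ideas used here come from elsewhere. Goeree, Palfrey and Rogers showed that diverse preferences can keep actions informative [14]. Sgroi studied the benefit of a batch of simultaneous early movers [15]. Huberman and Glance showed that synchronous updating can change collective behavior [16]. Our proof of the cube-root ceiling adapts the comparison of spread and variance that Paterson, Peres, Thorup, Winkler and Zwick used to bound the overhang of a stack of blocks [17]. Their moves have bounded range and are limited in number. Here the steps are unbounded, there may be arbitrarily many waves, and the bound must also reflect the number of thresholds.

Some questions remain open. The constants in Theorem 2(b) do not match. We have not treated turns that are hidden from observers, or agents who respond in batches of intermediate size. Batches would connect the present model to that of [3].

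## Supplementary Material

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. Subscripts indicate dependence on a parameter. We fix a deadline $t\le1$, put $n_*=\lfloor t/\delta\rfloor$, and ignore later turns. The symbols $\mathbb P^\pm$ and $\mathbb E^\pm$ denote conditioning on $H^\pm$.

Besides standard martingale inequalities, we use Prékopa's theorem [18]: integrating out some of the variables of a log-concave function leaves a log-concave function.

### A. Belief updates due to one turn

Let $\mathcal F_n$ be the public history through turn $n$. It has finitely many outcomes. Each is an event $\bigcap_i\{x_i\in\Gamma_i\}$, where $\Gamma_i$ confines the path $x_i$ to an interval at each past turn of agent $i$.

This follows by induction. Given $H$ and a history of this form, the paths are independent. The public belief is therefore

$$L_n=\sum_i\ell_i(n),\qquad\ell_i(n)=\ln\frac{\mathbb P^+(\Gamma_i)}{\mathbb P^-(\Gamma_i)}.$$

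The agent $i=i(n)$ who has turn $n$ holds the belief

$$y=L_{n-1}+x_i(n\delta)-\ell_i(n-1).\tag{3}$$

Its response confines $x_i(n\delta)$ to an interval and changes only $\Gamma_i$, which completes the induction. Since $x_i(t)$ is the LLR of the path of agent $i$, we also have

$$e^{-\ell_i(n)}=\mathbb E^+[e^{-x_i(t)}\mid\mathcal F_n],\qquad\text{and so}\qquad\ell_i(n)\le\mathbb E^+[x_i(t)\mid\mathcal F_n].\tag{4}$$

Define the martingale $m_n=\mathbb E[H\mid\mathcal F_n]=\tanh(L_n/2)$, with increments $D_n=m_n-m_{n-1}$. An agent's decision state $\chi\in\{-1,0,1\}$ at time $t$ is public. Hence the left side of Eq. (2) equals

$$\mathbb E[H\chi]=\mathbb E[m_{n_*}\chi]\le\mathbb E|m_{n_*}|.\tag{5}$$

The three responses of agent $i$ correspond to the *cells* $(-\infty,-\theta_i]$, $(-\theta_i,\theta_i)$ and $[\theta_i,\infty)$. Put $Z_n=\tanh(y/2)-m_{n-1}$. The tower property gives $D_n=\mathbb E[Z_n\mid\mathcal F_n]$, so **$L_n$ lies in the same cell as $y$**.

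Call the response a *surprise* if this cell does not contain $L_{n-1}$. At most one response is not a surprise, and $D_n$ has conditional mean zero. Therefore

$$\mathbb E\big[|D_n|\,\big|\,\mathcal F_{n-1}\big]\le2\,\mathbb E\big[|D_n|\mathbf 1_{\rm surprise}\,\big|\,\mathcal F_{n-1}\big].\tag{6}$$

Finally, let $\vartheta_i=\tanh(\theta_i/2)$ and $d_n=\big||m_{n-1}|-\vartheta_{i(n)}\big|$.

**Lemma 1.** *(a) Let $s>0$ with $n\delta\le s\le t$, and put $\xi=x_i(s)-\ell_i(n)$. For all real $\lambda$,*

$$\mathbb E^\pm[e^{\lambda\xi}\mid\mathcal F_n]\le e^{t\lambda^2+t|\lambda|}.$$

*In particular, $\mathbb E[e^{c\xi^2/t}\mid\mathcal F_n]\le C$.*

*(b) If the response at turn $n$ is not a surprise, then $|L_n-L_{n-1}|\le4\sqrt t$.*

*(c) There is an absolute constant $c_1>0$ such that*

$$\mathbb E\big[D_n^2\,e^{c_1(D_n^2+d_n^2)/t}\mid\mathcal F_{n-1}\big]\le Ct.$$

*Proof.* (a) Let $\psi(x)=\mathbb P^\pm(\Gamma_i\mid x_i(s)=x)$. This Brownian bridge probability does not depend on the drift, and it is log-concave by Prékopa's theorem. Let $\nu_\lambda$ be the probability law with density

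$$e^{\lambda x-x^2/4s-\Psi(\lambda)}\psi(x),$$

where $\Psi(\lambda)$ normalizes it. Given the history and $H^\pm$, the law of $x_i(s)$ is $\nu_{\pm1/2}$. Moreover,

$$\ell_i=\Psi(\tfrac12)-\Psi(-\tfrac12)=\int_{-1/2}^{1/2}\Psi'(\lambda)\,d\lambda,\tag{7}$$

and $\Psi'(\lambda)$ is the mean of $\nu_\lambda$.

Let $x_0$ be the mode of $\nu_\lambda$, which may be an endpoint of its support. The density is $e^{-(x-x_0)^2/4s}$ times a function that does not increase as $x$ moves away from $x_0$. Comparison with a half-normal law on each side gives

$$\int(x-x_0)^2\,d\nu_\lambda\le2s.$$

Thus the mean is within $\sqrt{2s}$ of the mode, and $0\le\Psi''\le2s$. By Eq. (7), $|\Psi'(\lambda)-\ell_i|\le s$ for $|\lambda|\le1/2$. Taylor's theorem now gives

$$\Psi(\lambda\pm\tfrac12)-\Psi(\pm\tfrac12)-\lambda\ell_i\le s\lambda^2+s|\lambda|,$$

which is the claim.

(b) Use the history through turn $n-1$, with $s=n\delta$. By Eq. (3), a response that is not a surprise restricts $x_i(s)$ to an interval containing the old value of $\ell_i$.

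For $|\lambda|\le1/2$, the old mode of $\nu_\lambda$ is within $s+\sqrt{2s}$ of that value. The restriction projects the mode onto the closure of the interval, which cannot increase this distance. The new mean is therefore within $s+2\sqrt{2s}\le4\sqrt t$ of the old $\ell_i$. Apply Eq. (7) to the restricted laws.

(c) Idle turns are trivial. Otherwise, condition on $\mathcal F_{n-1}$. Since $|Z_n|\le|y-L_{n-1}|/2$, part (a) gives $\mathbb Ee^{c_0Z_n^2/t}\le C$ for some absolute $c_0>0$. By Jensen's inequality, $D_n$ obeys the same bound.

A surprise requires $|Z_n|\ge d_n$. So Eq. (6) gives

$$\mathbb E|D_n|\le2\,\mathbb E\big[|Z_n|\mathbf 1_{|Z_n|\ge d_n}\big]\le C\sqrt t\,e^{-c_0d_n^2/2t}.$$

With $c_1=c_0/4$, the Cauchy–Schwarz inequality yields

$$\mathbb E\big[D_n^2e^{c_1D_n^2/t}\big]\le(\mathbb E|D_n|)^{1/2}\big(\mathbb E[|D_n|^3e^{2c_1D_n^2/t}]\big)^{1/2}\le Ct\,e^{-c_1d_n^2/t}.\qquad\square$$

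### B. Gaps between thresholds

We next show that the public belief hardly crosses a point that is far from the thresholds of all undecided agents, however many waves occur. With $\operatorname{sgn}0=0$, put

$$J_n(u)=|m_n-u|-|m_{n-1}-u|-\operatorname{sgn}(m_{n-1}-u)\,D_n.$$

The last term has conditional mean zero. We have $0\le J_n(u)\le2|D_n|$, and $J_n(u)=0$ unless $u$ lies in the closed segment between $m_{n-1}$ and $m_n$.

**Lemma 2.** *Let $0<\eta<1$ and $R\ge10\sqrt t$. Call turn $n$ long if $|L_n-L_{n-1}|\ge R-4\sqrt t$. Then*

$$\mathbb E\sum_n|L_n-L_{n-1}|\mathbf 1_{\rm long}\le C_\eta N\sqrt t\,e^{-(1-\eta)R^2/4t}.\tag{8}$$

*Now let $v\in\mathbb R$, let $u=\tanh(v/2)$, and let $\tau\le n_*$ be a stopping time. Suppose that, whenever $\tau<n_*$, every agent still undecided after turn $\tau$ has $\big||v|-\theta_i\big|\ge R$. Then*

$$\mathbb E|m_{n_*}-u|-\mathbb E|m_\tau-u|\le C_\eta N\sqrt t\,e^{-(1-\eta)R^2/4t}.\tag{9}$$

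*Proof.* By symmetry, we may compute the expectation in Eq. (8) under $\mathbb P^+$. Fix an agent $i$. Let $\sigma_0=0$, and let $\sigma_{r+1}$ be the first turn after $\sigma_r$ at which $\ell_i$ differs from $\ell_i(\sigma_r)$ by at least $\sqrt t$. Set $\sigma_{r+1}=\infty$ if there is none. Put

$$U_r=\ell_i(\sigma_{r+1}\wedge n_*)-\ell_i(\sigma_r\wedge n_*).$$

By Eq. (4), $\mathbb E^+e^{-U_r}=1$. Also $z+e^{-z}-1$ is nonnegative, and it is at least $t/3$ when $|z|\ge\sqrt t$. Hence

$$\mathbb E^+U_r\ge\frac t3\,\mathbb P^+(\sigma_{r+1}<\infty).$$

The left sides sum to $\mathbb E^+\ell_i(n_*)\le t$. It follows that $\sum_{r\ge0}\mathbb P^+(\sigma_r<\infty)\le4$.

On $\{\sigma_r<\infty\}$, Eq. (4) expresses $e^{-U_r}$ as a conditional expectation of $e^{-(x_i(t)-\ell_i(\sigma_r))}$. The function $z\mapsto z^{-\lambda}$ is convex for $|\lambda|\ge1$. For such $\lambda$, Jensen's inequality and Lemma 1(a) give

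$$\mathbb E^+[e^{\lambda U_r}\mid\mathcal F_{\sigma_r}]\le e^{t\lambda^2+t|\lambda|}.$$

Taking $\lambda=\pm z/2t$, we obtain

$$\mathbb P^+(|U_r|\ge z\mid\mathcal F_{\sigma_r})\le2e^{-z^2/4t+z/2}\qquad(z\ge2t).$$

Every long turn of agent $i$ is one of the $\sigma_{r+1}$. At such a turn, $|U_r|\ge R-5\sqrt t$ and the step has size at most $2|U_r|$. Integrating the tail bound, and summing over $r$ and $i$, proves Eq. (8).

The left side of Eq. (9) equals $\mathbb E\sum_{n>\tau}J_n(u)$. Consider a turn $n>\tau$ of an undecided agent $i$.

If $|L_{n-1}-v|>4\sqrt t$, only a surprise can reach $v$, by Lemma 1(b). Such a step covers both $v$ and one of $\pm\theta_i$, so it is long.

If $|L_{n-1}-v|\le4\sqrt t$, every surprise is long, and we use Eq. (6).

In both cases,

$$\mathbb E[J_n(u)\mid\mathcal F_{n-1}]\le4\,\mathbb E\big[|D_n|\mathbf 1_{\rm long}\mid\mathcal F_{n-1}\big].$$

Since $|D_n|\le|L_n-L_{n-1}|/2$, Eq. (9) follows from Eq. (8). $\square$

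*Proof of the lower bound in Theorem 1.* Fix $\eta\in(0,1)$, and take $R=2\sqrt{t\ln N/(1-\eta)}$ with $N$ large. The $k$ open intervals of radius $R$ around the thresholds cannot cover $[0,2kR]$. Choose an uncovered point $v$.

Apply Eq. (9) at $v$ and at $-v$, with $\tau=0$. Since $2|m|\le|m-u|+|m+u|$, we obtain

$$\mathbb E|m_{n_*}|\le\tanh(kR)+C_\eta\sqrt t.$$

Suppose that $A(t)\ge1-\varepsilon$ for some $t\le h_\varepsilon^2/(16k^2\ln N)$. By Eq. (5), the left side is at least $1-2\varepsilon=\tanh(h_\varepsilon/2)$. Since $t\to0$, we get $kR\ge h_\varepsilon/2-o(1)$. That is,

$$t\ge(1-\eta-o(1))\frac{h_\varepsilon^2}{16k^2\ln N}.$$

Let $\eta\to0$. $\square$

### C. The general lower bound

Put $\rho=\sqrt{tG}$. We first bound the movement of the public belief over $2N$ turns. The use of the spread $S_n$ below comes from [17].

**Lemma 3.** *If $n_0\le n_1\le\min\{n_0+2N,n_*\}$, then $\mathbb E[(m_{n_1}-m_{n_0})^2\mid\mathcal F_{n_0}]\le C\rho^2$.*

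*Proof.* Condition throughout on the history through turn $n_0$, and let $V$ be the expectation to be bounded. Set

$$b^2=\frac{4t}{c_1}\ln\frac N{\kappa^3}.$$

Let $B$ be the set of points at distance less than $b$ from some $\pm\vartheta_i$. If $k\ge N^{1/3}$, then $b=0$ and $B$ is empty. In all cases its length satisfies $|B|\le4\kappa b\le C\rho$.

Define $f$ by $f(m_{n_0})=f'(m_{n_0})=0$ and $f''=2\cdot\mathbf 1_{B^c}$. Then $f(x)\ge(|x-m_{n_0}|-|B|)_+^2$. A step with $d_n+|D_n|<b$ stays inside $B$, where $f$ is locally affine. Taylor's theorem and the martingale property therefore give

$$V\le2|B|^2+2\,\mathbb Ef(m_{n_1})\le C\rho^2+2\sum_{n=n_0+1}^{n_1}\mathbb E\big[D_n^2\mathbf 1_{d_n+|D_n|\ge b}\big].\tag{10}$$

Let $m'$ be an independent copy of the conditioned martingale, and put $S_n=\mathbb E|m_n-m_n'|$. Let $\mu_n$ be the law of $m_{n-1}$. Let $I_n$ be the closed interval with endpoints $m_{n-1}$ and $m_{n-1}+D_n/2$. For $u\in I_n$ we have $J_n(u)\ge|D_n|$. By Jensen's inequality,

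$$S_n-S_{n-1}\ge\mathbb E|m_n-m'_{n-1}|-S_{n-1}=\int\mathbb EJ_n(u)\,\mu_n(du)\ge\mathbb E\big[|D_n|\,\mu_n(I_n)\big].$$

Call step $n$ *sparse* if $\mu_n(I_n)<|D_n|/\rho$. The other steps contribute at most $\rho S_{n_1}\le\rho\sqrt{2V}$ to the sum in Eq. (10).

To bound the sparse steps, fix $n$ and $j\ge1$. Let $E_j$ be the event that step $n$ is sparse and

$$(j-1)\sqrt t\le d_n+|D_n|<j\sqrt t.$$

The agent $i(n)$ is fixed in advance. So the finitely many intervals $I_n$ that occur on $E_j$ all lie within $j\sqrt t$ of the two fixed points $\pm\vartheta_{i(n)}$. Each of these intervals satisfies $\mu_n(I)<2|I|/\rho$.

Let $O_j$ be their union. A minimal subfamily with the same union covers each point at most twice. Hence

$$\mu_n(O_j)\le16j\sqrt t/\rho.$$

On $E_j$ we have $m_{n-1}\in O_j$. If also $d_n+|D_n|\ge b$, then $d_n^2+D_n^2\ge[(j-1)^2t+b^2]/4$. Lemma 1(c) and the choice of $b$ give

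$$\mathbb E\big[D_n^2\mathbf 1_{E_j}\mathbf 1_{d_n+|D_n|\ge b}\big]\le\frac{16j\sqrt t}{\rho}\cdot Ct\,e^{-c_1(j-1)^2/4}\,\frac{\kappa^3}N.$$

Summing over $j$ and over at most $2N$ turns gives at most $C(\kappa\sqrt t)^3/\rho\le C\rho^2$. Thus $V\le C\rho^2+2\rho\sqrt{2V}$, which implies $V\le C\rho^2$. $\square$

*Proof of Theorem 2(a).* The case $t>1$ is trivial. Otherwise let $R=K\rho$, where $K\ge10$ is an absolute constant chosen below. Since $G\ge\ln N$, the right sides of Eqs. (8) and (9), with $\eta=1/2$, are at most $C\sqrt t$. In particular,

$$\mathbb E\max_n|D_n|\le R+C\sqrt t.$$

Start a *trial* when $|m_n|$ first reaches or exceeds $2R$. The trial lasts for the next $2N$ turns, or until $n_*$ if that comes first. It *succeeds* if $m$ stays within $R$ of its starting value. After a failure, start another trial at the first time, at or after the end of the failed one, at which $|m_n|\ge2R$. Let $\tau$ be the end of the first successful trial, or $n_*$ if there is none.

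Let $\zeta_r$ be the largest displacement of $m$ during trial $r$. By Lemma 3 and Doob's inequality, its conditional second moment is at most $C\rho^2$. Choose $K$ so that each trial succeeds with conditional probability at least $1/2$. The expected number of trials is then at most 2, and $\mathbb E\sum_r\zeta_r\le C\rho$.

Outside the trials, $|m_n|<2R$. Each run of back-to-back trials starts with $|m_n|\le2R+\max_n|D_n|$. Hence

$$\mathbb E|m_\tau|\le2R+\mathbb E\max_n|D_n|+\mathbb E\sum_r\zeta_r\le C\rho.$$

If $\tau<n_*$, the successful trial contains a complete wave, throughout which $|L_n|\ge|m_n|\ge R$. A pass by agent $i$ leaves $|L_n|<\theta_i$. Every agent still undecided after turn $\tau$ therefore has $\theta_i>R$.

Equation (9) with $v=0$ now gives $\mathbb E|m_{n_*}|\le\mathbb E|m_\tau|+C\sqrt t\le C\rho$. Equation (5) completes the proof. $\square$

### D. Evenly spaced thresholds

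Choose $0<a<a_0$, and use the $k$ threshold levels

$$a_0,\quad a_0+2a,\quad\dots,\quad a_0+2(k-1)a.$$

Put $h=a_0+(2k-1)a$. Use the same order in every wave, and cut it into $\lfloor N/g\rfloor$ *teams* of $g$ consecutive agents. Assume that every team contains every level. Leftover agents may have any of the levels.

Let $Q$ be the upper tail function of the standard normal law.

**Lemma 4.** *Suppose $0<t_0\le t_1\le t-2N\delta$ and $t\le\min\{1,10t_0\}$. Put*

$$p_0=Q\Big(\frac{a+4\sqrt t}{\sqrt{2t_0}}\Big),\qquad p_1=Q\Big(\frac{a_0+4\sqrt t}{\sqrt{2t_1}}\Big),\qquad p=\min\{p_0,p_1\}.$$

*Then*

$$A(t)\ge\frac1{1+e^{-h}}-C_h\Big[Ne^{-a_0^2/4t_0}+\frac g{Nap}+\frac g{Np_0t}+(g-k+1)e^{-ca^2/t}\Big].\tag{11}$$

*Proof.* A *visit* consists of the $g$ turns of one team in one wave. We count only visits completed by time $t$. We classify a visit by the public belief $L$ at its start. It is *central* if $|L|<a_0-a$, *outer* if $|L|\ge h$, and *intermediate* otherwise. We will show that, for most teams, the first visit that is not central is outer.

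*Step 1: Few teams are used up by central visits.* The *risk* of a central visit is the probability, given the history at its start, that it contains a decision. Call a team *spoiled* once a member has decided in a central visit, or once the risks of its central visits total at least $p/[2(1+e^h)]$.

Any decision leaves $|L|\ge a_0$. So during a central visit with a decision, the submartingale $|m_n|\in[0,1]$ crosses upward over a fixed interval of length at least $c_ha$. By the upcrossing inequality, the expected number of such visits is at most $C_h/a$. This number equals the expected total risk. By Markov's inequality, the expected number of spoiled teams is at most $C_h/(ap)$.

*Step 2: Unused teams keep their private information.* Call a team *fresh* if it is not spoiled and all its visits so far were central. All its members have then passed at every turn.

Given $H^\pm$, the conditional probability that everyone passes in a visit is the factor by which those passes reduce $\prod_{i\in\rm team}\mathbb P^\pm(\Gamma_i)$. At the start of a central visit, each hypothesis has probability at least $1/(1+e^h)$. The factor is therefore at least one minus $(1+e^h)$ times the risk. Multiplying over visits, every member of a fresh team has

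$$\mathbb P^\pm(\Gamma_i)\ge1-p/2\ge3/4.$$

Since $\mathbb E^\pm x_i(t)^2\le3t$, Eq. (4) and its mirror image give $|\ell_i|\le2\sqrt t$.

Now consider the next turn of such a member, at time $s$, and let $L$ be the public belief just before it. Equation (3) gives, for $z\ge0$ and either sign,

$$\mathbb P\big(\pm(y-L)\ge z\mid\text{history}\big)\ge Q\Big(\frac{z+3\sqrt t}{\sqrt{2s}}\Big)-\frac p2.\tag{12}$$

*Step 3: No team stays fresh.* Every team has a visit within $[t_1,t]$. Suppose the team is fresh at its start and the visit is central. By Eq. (12) with $z=a_0$, a member with threshold $a_0$ decides with probability at least $p_1-p/2\ge p/2$. This risk spoils the team.

Thus every team that is never spoiled begins an intermediate or outer visit while fresh. No team does this more than once.

*Step 4: Few of these visits are intermediate.* Until the first decision, each $\Gamma_i$ is symmetric, so all the $\ell_i$ vanish and every visit is central. A decision before $t_0$ requires some $|x_i|$ to reach $a_0$ by then. By the exponential maximal inequality, this has probability at most $2Ne^{-a_0^2/4t_0+a_0/2}$.

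Consider an intermediate visit of a fresh team that starts at or after $t_0$. We claim that

$$\mathbb E\Big[\sum_{n\in\rm visit}D_n^2\ \Big|\ \text{history at its start}\Big]\ge c_hp_0t.\tag{13}$$

By symmetry, assume the starting belief is positive. Choose a member whose threshold $\theta$ is within $a$ of it, and let $L$ be the public belief just before that member's turn $n$.

If $L$ differs from the starting belief by more than $\sqrt t$ with probability at least $1/2$, then Eq. (13) follows from the orthogonality of martingale increments. Otherwise $|L-\theta|\le a+\sqrt t$ with probability at least $1/2$. Condition on such a history. Let $F$ be the event $\{y\ge\theta\}$ if $L<\theta$, and $\{y<\theta\}$ if $L\ge\theta$. The response reveals whether $F$ occurs. There are two cases.

- If $|L-\theta|\ge\sqrt t$, then $|D_n|\ge c_h\sqrt t$ on $F$. By Eq. (12), $\mathbb P(F)\ge p_0/2$.
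- If $|L-\theta|<\sqrt t$, then by Eq. (12) and $t\le10t_0$, the event $F\cap\{|y-L|\ge\sqrt t\}$ has probability at least $Q(4\sqrt5)/2$. Since $Z_n$ has one sign on $F$, we get $\mathbb E|D_n|\ge|\mathbb E[Z_n\mathbf 1_F]|\ge c_h\sqrt t$.

In both cases $\mathbb ED_n^2\ge c_hp_0t$, which proves Eq. (13). Since $\sum_n\mathbb ED_n^2\le1$, the expected number of these visits is at most $C_h/(p_0t)$.

*Step 5: Outer visits produce accurate choices.* Suppose a fresh team begins a visit with $L\ge h$. The case $L\le-h$ is symmetric.

A choice of $H^+$ never lowers the public belief, because it reveals only that $y$ exceeds a given value. So, as long as the earlier members have chosen $H^+$, member $i$ fails to do so with probability at most $Ce^{-c(h-\theta_i)^2/t}$, by Lemma 1(a).

The distances $h-\theta_i$ take the values $a,3a,5a,\dots$, each at most $g-k+1$ times. The probability that some member fails is therefore at most $C(g-k+1)e^{-ca^2/t}$; this bound is trivial when $a^2<t$. At the start of the visit, $H^+$ has probability at least $1/(1+e^{-h})$. The whole team is thus correct with conditional probability at least

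$$\frac1{1+e^{-h}}-C(g-k+1)e^{-ca^2/t}.$$

By Steps 1, 3 and 4, the expected number of teams that begin an outer visit while fresh is at least

$$\Big\lfloor\frac Ng\Big\rfloor\big(1-C_hNe^{-a_0^2/4t_0}\big)-\frac{C_h}{ap}-\frac{C_h}{p_0t}.$$

Each team is a fraction $g/N$ of the clique, and the rounding error is at most $g/N\le g/(Np_0t)$. This gives Eq. (11). $\square$

*Proof of the upper bound in Theorem 1.* Fix $h>h_\varepsilon$ and $0<\eta<1/2$. Take $g=k$ and

$$a=\frac h{2k+\eta},\qquad a_0=(1+\eta)a,\qquad t_0=\frac{(1+\eta)a^2}{4\ln N},$$

with $t_1=(1+\eta)^2t_0$ and $t=(1+\eta)^3t_0$. The quantities $g$, $1/a$ and $1/t$ are all $N^{o(1)}$, so Lemma 4 applies for large $N$.

We have $Ne^{-a_0^2/4t_0}=N^{-\eta}$ and $a^2/t=4(1+\eta)^{-4}\ln N$. Both $p_0$ and $p_1$ equal $N^{-1/(1+\eta)+o(1)}$. Every error term in Eq. (11) therefore tends to zero. For large $N$,

$$T_\varepsilon(N,k)\le t\le\frac{(1+\eta)^4h^2}{16k^2\ln N}.$$

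Let $\eta\to0$ and $h\to h_\varepsilon$. $\square$

The same calculation proves the two remarks after Theorem 1. For independent, uniformly drawn levels, take $g=\lceil3k\ln N\rceil=N^{o(1)}$. Every team then contains every level, except with probability at most $N(1-1/k)^g\le N^{-2}$. For a common fixed threshold, take $k=1$ and $a_0=\theta$, so that $h\to2\theta$ as $\eta\to0$.

*Proof of Theorem 2(b).* Averaging Eq. (2) over the agents shows that $A(t)\ge1-\varepsilon$ requires $1-2\varepsilon\le C\sqrt{tG}$. This is the lower bound.

For the upper bound, take $h=h_\varepsilon+1$ and $g=k$. Suppose first that $\beta=\ln(N/k^3)\ge\beta_0$, where $\beta_0\ge2$ will depend only on $\varepsilon$. Set

$$a=\sqrt{\beta t_0},\qquad a_0=3\sqrt{t_0\ln N},\qquad t_1=9t_0,\qquad t=10t_0,$$

with $t_0$ determined by $h=a_0+(2k-1)a$. Since $\ln N=\beta+3\ln k\le4k^2\beta$,

$$\frac{h^2}{64k^2\beta}\le t_0\le\min\Big\{\frac{h^2}{k^2\beta},\frac{h^2}{9\ln N}\Big\}.$$

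Also $k^2\beta\le2N^{2/3}$, so the assumptions of Lemma 4 hold for large $N$.

Here $a\ge h/8k$, $p_0\ge ce^{-\beta/2}$ and $p_1=N^{-1/4+o(1)}$. Up to constants depending on $h$, the four error terms in Eq. (11) are at most

$$N^{-5/4},\qquad e^{-\beta/2}+N^{-1/12+o(1)},\qquad\beta e^{-\beta/2},\qquad e^{-c\beta}.$$

For $\beta_0$ and $N$ large enough, it follows that $A(t)\ge1-\varepsilon$, with $t\le10h^2/(k^2\beta)\le20h^2/G$.

If instead $\ln(N/k^3)<\beta_0$, use only $k'=\lfloor(Ne^{-\beta_0})^{1/3}\rfloor\le k$ levels. The case just proved gives $T_\varepsilon(N,k)\le C_\varepsilon N^{-2/3}\le2C_\varepsilon/G$. $\square$
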